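# Higher-order level repulsion and the plateau characterize Wigner–Dyson statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wigner-like surmise assigns the repulsion exponent $\alpha_n=\nu n(n+1)/2+n-1$ to the spacing $E_{j+n}-E_j$. We prove that this exponent solves an extremal problem whose solution is unique. Consider a stationary point process of unit density whose local counts have a finite exponential moment. Suppose that its correlation functions of all orders contain no frequency beyond the Heisenberg time. Then its $n$-th order exponent is at most the GUE value, and equality for a single $n$ forces it to be the sine process. Thus the plateau at all orders, together with level repulsion, implies the ramp. An analogous theorem holds for every $\nu>0$, including GOE and GSE, with a phase-twisted plateau that begins at $\nu/2$ Heisenberg times. We deduce rotation-averaged bulk universality for circular ensembles multiplied by any nonnegative symmetric trigonometric polynomial of degree $o(N)$ in each variable. We also obtain an equivalent form of the GUE hypothesis for the Riemann zeros.

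## I. Introduction

Level repulsion is the best known signature of random matrix statistics. Wigner's surmise starts from the power law $s^\nu$ for small spacings, with $\nu=1,2,4$ for GOE, GUE and GSE, and completes it to a whole distribution. Rao [1] did the same for the higher-order spacings $s_j^{(n)}=E_{j+n}-E_j$, and tested on spin chains and Riemann zeros the approximation
$$P_n(s)\approx Cs^{\alpha_n}e^{-As^2},\qquad \alpha_n=\frac{n(n+1)}2\,\nu+n-1. \tag{1}$$
The same exponent appears in Ref. [2] and, for gap ratios, in Ref. [3]. One would like to know how much of the spectrum it determines. On its own it determines little. Deleting levels at random preserves every $\alpha_n$ and destroys spectral rigidity.

A second signature is the form factor. For GUE at unit density it rises along a ramp until the Heisenberg time $\tau=1$ and then stays on a plateau. More generally, the Fourier transform of the $k$-level correlation function $\rho_k$ vanishes outside $[-1,1]^k$. Rigidity is usually read from the inside of this cube. The inside does not determine the statistics, however: Lagarias and Rodgers [4] reproduced it for all $k$ with a process on a half-integer lattice.

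We write $\mathrm{Sine}_\nu$ for the unit-density limit of the circular ensemble of index $\nu$, which is also the bulk limit of the Gaussian ensemble [5,6]. Several characterizations of it are known. It is the unique minimizer of a free energy [7] and the unique stationary finite-energy solution of the Dobrushin–Lanford–Ruelle (DLR) equations [8–10]. It is also determined by its loop equations [11]. Each of these hypotheses already contains the logarithmic interaction. Here we derive that interaction from the plateau and one exponent.

A *spectrum* is a simple, translation invariant point process $X=\{E_j\}$ on $\mathbb R$ such that $\#(X\cap[0,L])/L\to1$ almost surely and $\#(X\cap[0,1])$ has finite moments of all orders. The distribution function of its $n$-th order spacing is
$$\mathcal P_n(s)=\mathbb E\,\#\{j:\ E_j\in[0,1],\ s_j^{(n)}\le s\}.$$
For a configuration $\eta$, let $\mathcal N_\eta(x)$ equal $\#(\eta\cap(0,x])$ if $x\ge0$ and $-\#(\eta\cap(x,0])$ if $x<0$. Let $\mathcal S_T$ consist of the functions $\phi(x)=\int\hat\phi(\tau)e^{2\pi i\tau x}d\tau$ with $\hat\phi\in C_c^\infty(T,\infty)$.

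**Definition.** $X$ has a *plateau from time $T$ with twist $\kappa$* if
$$\mathbb E\sum_{x\in X}\phi(x)\,e^{-i\pi\kappa\mathcal N_{X\setminus x}(x)}\,\Psi(X\setminus x)=0 \tag{2}$$
for all $\phi\in\mathcal S_T$ and all bounded measurable $\Psi$.

The twist matters only modulo 2. For $\kappa=0$, Eq. (2) says that one level, seen against any observable of the others, carries no frequency above $T$.

**Theorem 1.** *Let $\nu>0$.*

(i) *$\mathrm{Sine}_\nu$ is a spectrum with a plateau from time $\nu/2$ with twist $\nu$. For every $n$ it satisfies $\mathcal P_n(s)\asymp s^{\alpha_n+1}$ as $s\to0$.*

(ii) *Let $X$ be any other spectrum with a plateau from time $\nu/2$, with any twist $\kappa$. Then there is $\delta>0$ such that*
$$\liminf_{s\to0}\ \mathcal P_n(s)/s^{\alpha_n+1-\delta}>0\qquad\text{for every } n\ge1. \tag{3}$$
*If $\kappa\equiv\nu \pmod 2$, one may take $\delta=2$.*

So among spectra with this plateau, $\alpha_n$ is the largest possible exponent, and attaining it once determines the whole law. For $\kappa=\nu\le1$, which includes GOE, Eq. (3) with $\delta=2$ is impossible, so the twisted plateau alone characterizes $\mathrm{Sine}_\nu$. The main content is part (ii). The exponents of $\mathrm{Sine}_\nu$ itself are the expected ones, and formulas for its correlation functions are given in Ref. [12].

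For GUE and GSE the twist disappears.

**Theorem 2.** *Let $\nu$ be a positive even integer. Let $X$ be a translation invariant point process with almost sure density one and $\mathbb E\,e^{c\#(X\cap[0,1])}<\infty$ for some $c>0$. Suppose that $\hat\rho_k$ is supported in $[-\nu/2,\nu/2]^k$ for every $k$. If $\mathcal P_n(s)=o(s^{\alpha_n-1})$ for one $n$, then $X$ is $\mathrm{Sine}_\nu$. For $\nu=2$ it suffices that $\rho_2(x,x)=0$.*

For $\nu=2$ both the repulsion and the plateau hypotheses are sharp. The Poisson process has the plateau and $\mathcal P_1(s)\sim s$. The sine process, thinned with retention probability $p<1$ and rescaled, has all the exponents $\alpha_n$ and a plateau from time $1/p$.

The characterization also yields universality with no regularity assumption on the logarithm of the weight.

**Theorem 3.** *Let $\nu>0$. Let $N$ points on $\mathbb R/N\mathbb Z$ have density proportional to*
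$$F_N(x_1,\dots,x_N)\prod_{j<l}\big|\sin\big(\pi(x_j-x_l)/N\big)\big|^\nu ,$$
*where $F_N\not\equiv0$ is any nonnegative symmetric trigonometric polynomial of degree $d_N=o(N)$ in each variable. After a uniform random rotation, the points converge in law to $\mathrm{Sine}_\nu$.*

The proof begins by counting zeros, as is done for the Laughlin state [13] and in the pattern-of-zeros classification of quantum Hall states [14]. In an infinite system the count leaves an entire factor of exponential type zero. This factor could still hide an interaction of order one per level. The main step removes it, by Liouville's theorem along rank-one perturbations of many levels at once.

Section II treats maximal repulsion between nearest levels. Section III reduces the higher orders to that case, proves the three theorems, and applies them to the Riemann zeros. Section IV concerns gap ratios, and Sec. V lists what remains open.

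## II. Nearest Level Spacings

In Secs. II and III A, $X$ is a spectrum with a plateau from time $\nu/2$ and twist $\kappa\in(-1,1]$, and $b=\nu-\kappa$. We write $w(x)=1/(\pi(1+x^2))$ and $\Delta(x)=\prod_{j<l}(x_l-x_j)$. The Poisson integral in either half-plane is denoted by $\Pi[\cdot]$. The class $H^1$ consists of the holomorphic Poisson integrals of functions in $L^1(w)$. It is the Hardy class of the disc, transported by the Cayley map.

We use two classical tools. First, by Cotlar's theorem on the ergodic Hilbert transform [15], $\sum_{x\in X,|x|\le R}x/(1+x^2)$ converges almost surely to a square integrable limit. So if $\eta$ is obtained from $X$ by deleting finitely many levels, there is a real entire function $\zeta_\eta$ with
$$|\zeta_\eta(z)|=\lim_{R\to\infty}\prod_{x\in\eta,\,|x|\le R}\frac{|z-x|}{|i-x|}.$$
Since $\eta$ has density one, $\zeta_\eta$ has exponential type and
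$$R^{-1}\log|\zeta_\eta(Rz)|\to\pi|\operatorname{Im}z| \tag{4}$$
locally uniformly off $\mathbb R$ and in $L^1_{\rm loc}(\mathbb C)$ [16]. Put $U(s)=\log|\zeta_X(s+i)|$. Then $U(0)=0$, and $U'$ is stationary and square integrable.

Second, let $\Phi$ be holomorphic and of exponential type in the closed upper half-plane, with $\log^+|\Phi|\in L^1(w)$. If $c=\limsup_{v\to\infty}v^{-1}\log|\Phi(iv)|$, then
$$\log|\Phi(z)|\le\Pi[\log|\Phi|](z)+c\operatorname{Im}z, \tag{5}$$
with equality when $\Phi$ has no zeros [17].

### A. Conditional densities

**Lemma 1.** *Let $\zeta$ be a real entire function whose zeros are simple and form a set $\eta\subset\mathbb R$. Let $m\ge0$ be a measure with $\int w\,dm<\infty$ and $\int\phi\,e^{-i\pi\kappa\mathcal N_\eta}dm=0$ for all $\phi\in\mathcal S_T$.*

(a) *The measure $m$ has a density $f=|\zeta|^\kappa G$ with $G$ entire, and $H=e^{2\pi iTz}\zeta^\kappa G$ belongs to $H^1$.*

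(b) *If $G=\zeta^aF$, with $a\ge0$ even and $F$ entire of exponential type, then for real $y$*
$$F(y)\,|\zeta(y+i)|^{\kappa+a}\le e^{2\pi T}\int f(s)\,w(s-y)\,ds. \tag{6}$$

*Proof.* (a) The measure $\sigma=e^{2\pi iTx-i\pi\kappa\mathcal N_\eta}m$ annihilates $\mathcal S_0$. For $\operatorname{Im}z>0$, the function $(s-\bar z)^{-2}$ is a pointwise limit of functions in $\mathcal S_0$ dominated by $Cw$. Hence $H=\Pi[\sigma]$ is holomorphic. By the F. and M. Riesz theorem, $H\in H^1$ and $m$ has a density $f$.

A branch of $\zeta^\kappa$ in the upper half-plane has boundary values $|\zeta|^\kappa e^{-i\pi\kappa\mathcal N_\eta}$. Thus $G=e^{-2\pi iTz}\zeta^{-\kappa}H$ has nonnegative boundary values, and it extends by reflection to $\mathbb C\setminus\eta$. Near a point of $\eta$ we have $|G(z)|\le C|\operatorname{Im}z|^{-2}$. The sub-mean inequality for $\log|G|$ then shows that the singularity is at most a pole. Its order is even because $G\ge0$, and less than $\kappa+1\le2$ because $f$ is locally integrable. So $G$ is entire.

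(b) Assume $F\not\equiv0$, and let $B$ be the Blaschke product of its zeros in the upper half-plane. Then $|H/B|\le\Pi[f]$. By Hadamard's factorization, $|F(y+i)|/F(y)=\prod_j|y+i-z_j|/|y-z_j|$, with conjugate zeros grouped together. Dividing by $|B(y+i)|$ replaces each upper zero by its conjugate, after which every factor is at least one. Hence $F(y)\le|(F/B)(y+i)|$, which gives (6). ∎

For each $k$, disintegrate the sum over $k$-tuples of distinct levels:
$$\mathbb E\sum_{x_1,\dots,x_k}\Phi(x,X\setminus x)=\int Q_k(d\eta)\int\Phi(x,\eta)\,m_{k,\eta}(dx). \tag{7}$$
We normalize by $\int\prod_j w(x_j)\,dm_{k,\eta}=1$, so that $Q_k$ is finite.

Uniqueness of disintegration gives a *consistency property*. For $j<k$, the conditional measure of $(x_1,\dots,x_j)$, given $\eta$ and the other coordinates $x'$, is a multiple of $m_{j,\eta\cup x'}$. Also, by (2) for a countable dense family of $\phi$, Lemma 1 applies to $m_{1,\eta}$ for $Q_1$-almost every $\eta$.

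Put $W_\eta(x)=|\Delta(x)|\prod_j|\zeta_\eta(x_j)|$.

**Lemma 2.** *For $Q_k$-almost every $\eta$, the measure $m_{k,\eta}$ has a density $p_\eta=W_\eta^\kappa G_{k,\eta}$. The function $G_{k,\eta}$ is symmetric and entire on $\mathbb C^k$, and*
$$\log|G_{k,\eta}(z)|\le\pi b\sum_j|\operatorname{Im}z_j|+o(|z|). \tag{8}$$

*Proof.* By consistency, $m_{k,\eta}$ has absolutely continuous conditional measures in each coordinate. The finite measure $\prod w(x_j)\,m_{k,\eta}$ is therefore continuous in total variation under translations, so it has a density. Set $G=p_\eta/W_\eta^\kappa$. For almost every $x'$, Lemma 1 applies to $G(\cdot,x')$.

Choose a box whose sides are disjoint compact intervals avoiding $\eta$. For $x'$ in its projection, the bound $|H|\le\Pi[f]$ and the sub-mean inequality for $\log|G|$ give
$$\sup_{|z|\le R}|G(z,x')|\le C_R\int p_\eta(s,x')\,w(s)\,ds .$$
The right side is integrable in $x'$. So the Legendre coefficients of $G$ on the box decay faster than every exponential in their largest index, and the Legendre series defines an entire function. It equals $G$ almost everywhere on the box. Continuing in one variable at a time, it equals $G$ almost everywhere on $\mathbb R^k$.

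For the growth, consider
$$H(z)=\Delta(z)^2G(z)\prod_j\zeta_\eta(z_j)^\kappa\, e^{i\pi\nu z_j}(z_j+i)^{-3k}.$$
On $\mathbb R^k$ we have $|H|\le p_\eta$. In each variable, for almost all real values of the others, $H$ is the $H^1$ function of Lemma 1 times a bounded holomorphic function. The multiple Poisson integral of its boundary values is thus holomorphic. It has the same boundary values as $H$ on the box, so it equals $H$. Hence $|H(z)|\le C\prod_j|z_j+i|^2/\operatorname{Im}z_j$.

Reflecting in any subset of the variables treats the other products of half-planes. So whenever no $z_j$ is real,
$$\log|G(z)|\le\sum_j\Big(\pi\nu|\operatorname{Im}z_j|-\kappa\log|\zeta_\eta(z_j)|-\log|\operatorname{Im}z_j|\Big)-2\log|\Delta(z)|+O(\log(2+|z|)).$$
Average over a polydisc of radius $\epsilon|z|$, use (4), and let $\epsilon\to0$. This gives (8). ∎

### B. Maximal repulsion forces the logarithmic interaction

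Call $X$ *saturated* if $b$ is a nonnegative even integer and, for $Q_1$-almost every $\eta$, the function $G_{1,\eta}$ vanishes to order at least $b$ at every point of $\eta$. This says that nearest levels repel with exponent at least $\nu$.

For saturated $X$, consistency shows that $G_{k,\eta}$ is divisible by $\Delta^b\prod_j\zeta_\eta(z_j)^b$. Averaging over polydiscs as above gives
$$p_\eta=W_\eta^\nu F_\eta,\qquad F_\eta\text{ symmetric and entire},\qquad \log|F_\eta(z)|\le o(|z|). \tag{9}$$
Let $\widetilde W_\eta(y)=\prod_{j<l}|y_j-y_l+i|\prod_j|\zeta_\eta(y_j+i)|$, so that $\widetilde W_\eta\ge W_\eta$ on $\mathbb R^k$. Apply (6) to each variable in turn, using $|s-y|\le|s-y+i|$ between the steps. The result is
$$F_\eta(y)\,\widetilde W_\eta(y)^\nu\le e^{\pi\nu k}\int p_\eta(s)\prod_jw(s_j-y_j)\,ds \tag{10}$$
for almost every $y\in\mathbb R^k$, and by continuity for every $y$.

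**Proposition 3.** *If $X$ is saturated, then $F_\eta$ is constant for every $k$ and $Q_k$-almost every $\eta$.*

*Proof.* Fix $0<r\le1$ and $D\ge10$. Call the window $[mD,mD+r]$ *occupied* if it contains a level and $[mD-r,mD+2r]$ contains no other level. Consider $m=1,\dots,M$, and put $L=(M+1)D$. Let $J$ be the set of occupied windows, with left endpoints $a_1<\dots<a_N$. Let $x^0=(x^0_1,\dots,x^0_N)$ be the levels in them, and $\eta=X\setminus x^0$.

By (7), given $(J,\eta)$, the vector $x^0$ has density proportional to $p_\eta$ on $\mathcal B=\prod_j[a_j,a_j+r]$. We write $F=F_\eta$ and let $M\to\infty$. Constants $C$ do not depend on $M$. All estimates are trivial when $N=0$.

Call $x,x'\in\mathcal B$ *comparable* if $x\le x'$ or $x\ge x'$ in every coordinate. Let $[x,x']_t$ be the vector of roots of
$$(1-t)\prod_j(z-x_j)+t\prod_j(z-x_j').$$
For distinct comparable points, the residues of $\prod_j(z-x_j')/(z-x_j)$ have one sign. The roots are therefore the eigenvalues of
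$$\operatorname{diag}(x)+uL\,vv^{\mathsf T},\qquad u=\frac tL\sum_j(x_j'-x_j),$$
for a real unit vector $v$. Denote them by $y(u)$, and note that $|u|\le|t|$. For real $u$ they are real, increase with $u$, interlace with $x$, and have sum $\sum_jx_j+uL$. Since $F$ is symmetric, $F(y(u))$ is entire in $u$. By (9) it has exponential type zero.

*Step 1: a bound that is uniform over all these lines.* Define
$$K=\frac1{p_\eta(x^0)}\int p_\eta(s)\prod_jw(s_j-x_j^0)\,ds,\qquad \Theta(X)=\sum_{m=1}^M\sum_{s\in X}w(s-mD).$$
Then $\mathbb E\Theta(X)=M$, and deleting $N$ levels lowers $\Theta$ by at most $CN$. For a fixed value of $J$, two uses of (7) give
$$\mathbb E\big[Ke^{-\Theta(\eta)};J\big]\le C^M\,\mathbb E\Big[e^{-\Theta(X)}\prod_j\sum_{s\in X}w(s-a_j)\Big]\le C^M .$$
Summing over the $2^M$ values of $J$ and using Jensen's inequality, we get $\mathbb E\log^+K\le CM$.

Let $u$ be real and $y=y(u)$. By interlacing and the trace identity, one extreme coordinate of $y$ lies in $[uL,uL+L]$. The others lie in $[0,L]$, and their displacements from $x^0$ add up to at most $2L$. Since $w(s-y_j)\le2(1+(y_j-x^0_j)^2)\,w(s-x^0_j)$, Eq. (10) gives
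$$F(y)\,\widetilde W_\eta(y)^\nu\le e^{CL}(1+|u|)^2K\,F(x^0)\,\widetilde W_\eta(x^0)^\nu .$$

Put $\ell(s)=\log|s+i|$ and $\xi(s)=\#\{j:x_j^0\le s\}-\#\{j:y_j\le s\}$. Then
$$\log\frac{\widetilde W_\eta(y)}{\widetilde W_\eta(x^0)}=\int U'\xi-\frac12\iint\ell''(s-s')\,\xi(s)\,\xi(s')\,ds\,ds' .$$
The function $\xi$ is the signed indicator of the interval from $0$ to $uL$, plus a remainder bounded by 3 and supported in $A_u=[0,L]\cup[uL,uL+L]$. As $\ell''$ is integrable, the right side is at least
$$U(uL)-3\int_{A_u}|U'|-\ell(uL)-CL.$$
Therefore
$$\log\frac{F(y(u))}{F(x^0)}+\nu U(uL)\le LZ(u), \tag{11}$$
where
$$Z(u)=C+\frac1L\Big(\log^+K+3\nu\int_{A_u}|U'|+C\log(1+|u|)\Big).$$
The function $Z$ does not depend on the line, and $\mathbb EZ(u)\le C+CL^{-1}\log(1+|u|)$.

*Step 2: Liouville's theorem.* Apply (5) to $F(y(u))\,\zeta_X(Lu+i)^\nu/F(x^0)$, for which $c\le\pi\nu L$. By (11), for $\operatorname{Im}u>0$,
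$$\frac1L\log\frac{|F(y(u))|}{F(x^0)}\le\Pi[Z](u)+\nu\,\Big|\pi\operatorname{Im}u-\frac1L\log|\zeta_X(Lu+i)|\Big| .$$
The left side is subharmonic on $\mathbb C$ and symmetric under conjugation. On $|u|\le R$ it is thus at most $Y_R$, defined as four times the area mean of the right side over the upper half of $|u|\le2R$. The second term of $Y_R$ tends to zero almost surely by (4). The first has expectation at most $C+o(1)$, with $C$ *independent of $R$*.

We now use an elementary fact. If $h$ is subharmonic, $h(0)=0$, and $h\le A$ on $|t|\le R$ with $R$ large, then
$$\int_0^1\max(-h(t),0)\,dt\le CA\,\frac{\log\log R}{\log R}. \tag{12}$$
To see this, put $\rho=\log R$. By Jensen's formula, the Riesz mass of $h$ in $|t|\le\rho$ is at most $A/\log(R/\rho)$. In that disc $h$ is a harmonic function minus a Green potential. The harmonic function is at most $A$ and is nonnegative at $0$. By Harnack's inequality it is at least $-2A/(\rho-1)$ on $[0,1]$. Each Green function has integral at most $\log(2\rho)+2$ over $[0,1]$. This proves (12).

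Apply (12) to $h(t)=L^{-1}\log|F([x,x']_t)/F(x)|$ with $A=Y_R+1$. Let $M\to\infty$ and then $R\to\infty$. We obtain random numbers $\epsilon_M\to0$ in probability such that
$$\int_0^1\log^+\frac{F(x)}{F([x,x']_t)}\,dt\le\epsilon_ML, \tag{13}$$
simultaneously for all comparable $x,x'\in\mathcal B$ with $F(x)\ge e^{-L}F(x^0)$.

*Step 3: comparison with a product measure.* Let $\mu$ be the product probability density on $\mathcal B$ whose $j$-th factor is proportional to $|\zeta_\eta(s)|^\nu\prod_{l\ne j}|s-a_l|^\nu$. We claim that
$$\log F(x^0)\le\log\int F\,d\mu+o(M)\quad\text{in probability}. \tag{14}$$

Fix $0<\theta<1/2$ and assume $\epsilon_M\le\theta$. By (13), some point $z=[x^0,a]_{t'}$ with $t'\in[1-\theta,1]$ satisfies $F(z)\ge e^{-\epsilon_ML/\theta}F(x^0)$.

For $y^0\in\mathcal B$, let $y_j$ be the image of $y_j^0$ under the increasing affine map from $[a_j,a_j+r]$ onto $[z_j,a_j+r]$. By (13) and Fubini's theorem, there is one $t\in[1-\theta,1]$ for which $y^*=[z,y]_t$ satisfies
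$$\int\log F(y^*)\,d\mu(y^0)\ge\log F(x^0)-2\epsilon_ML/\theta .$$
The passage from roots to coefficients has Jacobian $|\Delta|$. Hence $y^0\mapsto y^*$ is an injection of $\mathcal B$ into itself with Jacobian
$$\mathcal J=t^N\,\frac{\Delta(y)}{\Delta(y^*)}\prod_j\Big(1-\frac{z_j-a_j}r\Big).$$
A change of variables and Jensen's inequality give
$$\log\int F\,d\mu\ge\int\Big(\log F(y^*)+\log\frac{\mu(y^*)}{\mu(y^0)}+\log\mathcal J\Big)\,d\mu(y^0).$$

Each of the vectors $z-a$, $y-y^0$ and $y-y^*$ has entries in $[0,r]$. By the trace identity each has sum at most $\theta rN$, and so Euclidean norm at most $\sqrt{\theta N}$. On $\mathcal B$ we have
$$|\nabla\log\Delta|^2=\sum_{j\ne l}(y_j-y_l)^{-2}\le CN,\qquad |\partial_j\log\mu|\le C\Big(|U'(a_j)|+\sum_{s\in X}w(s-a_j)\Big).$$
Since $z\le x^0$, we also have
$$-\log\Big(1-\frac{z_j-a_j}r\Big)\le C(z_j-a_j)\big(1+|\log(a_j+r-x_j^0)|\big).$$
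The bounds on $\partial_j\log\mu$ and the last factor above have sums of squares of expectation $O(M)$. By Cauchy–Schwarz, the last two terms in the integral are at least $-\sqrt\theta\,\Xi M$, where $\mathbb E\Xi\le C$ and $\Xi$ does not depend on $\theta$. Letting $M\to\infty$ and then $\theta\to0$ proves (14).

*Step 4: conclusion.* Let $\psi(X)$ depend only on the levels in a bounded interval, satisfy $|\psi|\le1$, and vanish unless $[0,r]$ is occupied. Let $\bar\psi(X)$ be its mean when the level $x$ in that window is resampled there from the density proportional to $|\zeta_{X\setminus x}|^\nu$. Set $\bar\psi=0$ if the window is not occupied. Let $\psi_m$ and $\bar\psi_m$ be the translates by $mD$. For large $D$, given $(J,\eta)$, each $\psi_m$ depends only on the coordinate in its own window.

The mixed derivative of $\log|s-s'|$ between windows $m$ and $m'$ is $O(D^{-2}(m-m')^{-2})$. So there is $C_0$, depending only on $\nu$, such that $W_\eta^\nu/\mu$ varies on $\mathcal B$ by a factor of at most $e^{C_0M/D^2}$, and $|\bar\psi_m-\int\psi_m\,d\mu|\le C_0/D^2$.

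By (14), with probability tending to one, the conditional density of $x^0$ relative to $\mu$ is at most $e^{2C_0M/D^2}$ at $x^0$. By Hoeffding's inequality,
$$\mu\Big(\Big|\sum_m\big(\psi_m-\textstyle\int\psi_m\,d\mu\big)\Big|>\lambda M\Big)\le2e^{-\lambda^2M/2}.$$
For $\lambda=3\sqrt{C_0}/D$, the true probability of this event therefore tends to zero. Stationarity gives $|\mathbb E\psi-\mathbb E\bar\psi|\le\lambda+C_0/D^2$. Letting $D\to\infty$, we find $\mathbb E\psi=\mathbb E\bar\psi$.

Thus for $k=1$, the function $F_\eta$ is constant on $[0,r]$, and hence everywhere, for almost every $\eta$ avoiding $[-r,2r]$. Letting $r\to0$ covers almost every $\eta$. By consistency, $F_\eta$ is constant in each variable for every $k$. ∎

### C. Uniqueness

Proposition 3 gives the DLR equations, for which uniqueness under energy conditions is known [9,10]. We have assumed no such condition, so we include a direct argument. Its use of convexity follows Ref. [7].

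**Proposition 4.** *For a given $\nu$, all saturated spectra have the same law.*

*Proof. Rigidity.* For $k=1$ write $p_\eta=c_\eta|\zeta_\eta|^\nu$. Eq. (6) gives $c_\eta\le e^{\pi\nu}$, and it shows that $|\zeta_X(s+i)|$ grows at most polynomially. By (7),
$$\mathbb E\sum_{x\in X}\frac{w(x)}{p_{X\setminus x}(x)}\le1 .$$
Hence, almost surely, there is $c>0$ with $|\zeta_{X\setminus x}(x)|^\nu\ge c\,w(x)$ for all $x\in X$.

Between consecutive levels,
$$|\zeta_X(s+i)|\ge\frac{|\zeta_X(s)|}{|s-E_j|\,|s-E_{j+1}|}.$$
The right side is log-concave there, and we have just bounded its endpoint values below by a negative power of $2+|s|$. Thus $U(s)=O(\log(2+|s|))$.

By (5), the harmonic function $V(z)=\log|\zeta_X(z+i)|-\pi\operatorname{Im}z$ equals $\Pi[U]$. It follows that $|\nabla V(z)|=O(\log(2+|z|)/\operatorname{Im}z)$. In particular,
$$\sum_{x\in X}\frac2{(s-x)^2+4}=\pi+\partial_{\operatorname{Im}z}V(s+i)=O(\log(2+|s|)),$$
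which bounds the number of levels in unit intervals.

Integrate this identity over $[0,R]$. The flux of $\nabla V$ through the segment equals its flux through the other three sides of the square above it, which is $O(\log^2R)$. The left side integrates to $\pi\#(X\cap[0,R])+O(\log^2R)$. The negative axis is treated in the same way. With $E_0$ the first nonnegative level, we obtain almost surely
$$E_j=j+O(\log^2(2+|j|)). \tag{15}$$

*Comparison with a lattice boundary condition.* Rescale affinely so that $E_0\mapsto0$ and $E_{N+1}\mapsto N+1$, and call the images $e_j$. Let $\mathcal R$ be the convex set of points $0<x_1<\dots<x_N<N+1$ with $|x_j-j|\le\log^3N$. Let $\mu_N$ be the probability density on $\mathcal R$ proportional to $W_{\mathbb Z\setminus[1,N]}^\nu$. It does not depend on $X$.

By Proposition 3, given the other levels, the density of $(e_1,\dots,e_N)$ on $\mathcal R$ is proportional to $\mu_N(x)\exp(\nu\sum_j\varphi(x_j))$. Up to a constant,
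$$\varphi(s)=\sum_{j\notin[0,N+1]}\log\frac{|s-e_j|}{|s-j|},$$
where the series for $\varphi'$ is summed symmetrically.

Outside an event of arbitrarily small probability, the constant in (15) is bounded and the two gaps adjoining $[E_0,E_{N+1}]$ exceed $1/N$. A term with $|j|\le2N$ at distance $d$ from $[0,N+1]$ then has variation $O(d^{-1}\log^3N)$ on that interval. For $j>2N$, the terms $j$ and $-j$ together have derivative $O(j^{-2}\log^2j)$. So $\varphi$ has variation $O(\log^4N)$, and $\sum_j\varphi(x_j)$ varies by $O(\log^7N)$ on $\mathcal R$.

Consequently, if $A_N\subset\mathcal R$ contains $(e_1,\dots,e_N)$ with probability bounded below, then $\mu_N(A_N)\ge e^{-o(N)}$.

*Convexity.* The density $\mu_N$ is $\prod_js_j^\nu$ times a log-concave function, where $s_j=x_{j+1}-x_j$. The Prékopa–Leindler inequality gives
$$\mu_N(A)\,\mu_N(A')\le\sup_{x\in A,\,x'\in A'}\ \prod_j\Big(\frac{2\sqrt{s_js_j'}}{s_j+s_j'}\Big)^{2\nu}. \tag{16}$$

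Let $g$ be a compactly supported continuous function of the logarithms of finitely many consecutive gaps. By Birkhoff's theorem, its averages along $X$ converge almost surely. The same holds along a second saturated spectrum $X'$. Let $c$ and $c'$ lie in the supports of the two limits. Let $A$ and $A'$ be the subsets of $\mathcal R$ where the average is within $\epsilon$ of $c$ and $c'$ respectively.

Both sets have measure at least $e^{-o(N)}$. By (16) they contain points with $\sum_j\log\cosh\big(\tfrac12\log(s_j/s_j')\big)=o(N)$. The averages of $g$ at these points differ by $o(1)$, so $|c-c'|\le2\epsilon$.

Both limits are therefore the same constant. The two gap sequences then have the same Palm law, which determines the law of the process. ∎

## III. Higher Order Level Spacings

### A. Analytical derivation

Let $S(\eta)$ be the least order of a derivative of $G_{k,\eta}$ that does not vanish identically on the line $z_1=\dots=z_k$. Let $S_k$ be its essential infimum under $Q_k$. Then $S_1=0$, and every $S_k$ is even because $G_{k,\eta}\ge0$.

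**Proposition 5.** *The number $\delta=b-S_2$ is nonnegative, and (3) holds with this $\delta$. If $\delta=0$, then $X$ is saturated.*

*Proof.* We first show that
$$S_{k+1}-S_k\le kb. \tag{17}$$
By consistency, for $Q_k$-almost every $\eta$ and every $y\in\eta$, the function $G_{k,\eta}$ is a positive multiple of $G_{k+1,\eta\setminus y}(\cdot,y)$. Moreover, $\eta\setminus y$ avoids any prescribed $Q_{k+1}$-null set. So $G_{k,\eta}$ vanishes to order at least $S_{k+1}$ at $(y,\dots,y)$.

Choose such an $\eta$ with $S(\eta)=S_k$. Some derivative of order $S_k$ restricts on the diagonal to an entire function $q\not\equiv0$. It vanishes to order at least $S_{k+1}-S_k$ at each point of $\eta$. By (8) and Cauchy's estimates, $\log|q(z)|\le\pi kb|\operatorname{Im}z|+o(|z|)$. Since $\eta$ has density one, Jensen's formula on $|z|=R$ gives
$$2R\,\max(S_{k+1}-S_k,0)\le2kbR+o(R).$$
This proves (17).

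The case $k=1$ gives $\delta\ge0$, and it shows that $\delta=0$ implies saturation. Summing (17) over $2\le k\le n$ gives
$$S_{n+1}\le b\,\frac{n(n+1)}2-\delta. \tag{18}$$

Now take $k=n+1$. By stationarity and (7),
$$\mathcal P_n(s)=\int Q_k(d\eta)\int w(x_1)\,p_\eta(x)\,dx, \tag{19}$$
where the inner integral is over $x_1<\dots<x_k\le x_1+s$ with no point of $\eta$ in $[x_1,x_k]$. Substitute $x_j=x_1+s\xi_j$ and divide by $s^{e}$, where
$$e=S_{n+1}+\kappa\,\frac{n(n+1)}2+n .$$
On the set $S(\eta)=S_k$, which has positive measure, the integrand tends almost everywhere to a positive limit. By Fatou's lemma, $\liminf\mathcal P_n(s)/s^e>0$. By (18), $e\le\alpha_n+1-\delta$. ∎

Eq. (17) explains the quadratic growth in (1). A cluster of $k$ levels has $k$ times the bandwidth of one level. It can therefore repel a further level at most $k$ times as strongly as the bandwidth of one level allows.

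### B. Circular ensembles

*Proof of Theorem 3.* Averaging $F_N$ over rotations preserves the hypotheses, so we may assume that the ensemble is rotation invariant. Its periodic lift $X_N$ to $\mathbb R$ is stationary with intensity one.

Condition on $N-1$ points $x_j$, with periodic lift $\eta$. The conditional intensity of the last point is $f=|\zeta|^\nu F$, normalized so that $\mathbb Ef=1$. Here $\zeta(z)=\prod_j\sin(\pi(z-x_j)/N)$, and $F$ has degree at most $d_N$. The function $fe^{-i\pi\nu\mathcal N_\eta}$ is a constant multiple of
$$e^{-i\pi\nu(N-1)x/N}F(x)\prod_j\big(1-e^{2\pi i(x-x_j)/N}\big)^\nu .$$
It therefore annihilates $\mathcal S_{T_N}$, where $T_N=\nu/2+d_N/N$.

Apply (6) with $\kappa\equiv\nu\pmod 2$. Since $|\zeta(y+i)/\zeta(y)|^2=\prod_{x\in\eta}(1+(y-x)^{-2})$, integration over $\eta$ and over $y\in[0,1]$ gives
$$\mathbb E\sum_{y\in X_N\cap[0,1]}\ \prod_{x\in X_N,\ 0<|x-y|<2}\big(1+(x-y)^{-2}\big)^{\nu/2}\le e^{2\pi T_N}. \tag{20}$$
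So the local counts have a uniformly bounded exponential moment. Every subsequential limit $X$ is simple, stationary and of intensity one. By Fatou's lemma the left side of (20) is finite for $X$, which gives $\mathcal P_1(s)=O(s^\nu)$.

For fixed $\phi\in\mathcal S_{\nu/2}$ and large $N$, Eq. (2) with twist $\nu$ holds exactly for $X_N$, provided the whole orbit $x+N\mathbb Z$ is deleted. If $\Psi$ is local, this modification affects only terms with $|x|>N/2$, whose total tends to zero. For bounded continuous local $\Psi$ we can pass to the limit by (20). Such $\Psi$ determine finite measures, so $X$ satisfies (2).

It remains to show that the almost sure density $\varrho$ of $X$, which has mean one, equals one. It is unchanged by translations and by deleting a level. Hence stationarity, Eq. (2), the moment bounds and the finiteness in (20) survive conditioning on almost any value of $\varrho$.

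Suppose that value exceeds one. Dilation then gives a spectrum with a plateau from time $\nu/(2\varrho)$. By Proposition 5, $S_2<\nu-\kappa$. Both numbers are even, so $S_2\le\nu-\kappa-2$ and $\mathcal P_1(s)\ge cs^{\nu-1}$. This contradicts $\mathcal P_1(s)=O(s^\nu)$. Hence $\varrho\le1$, and so $\varrho=1$ almost surely.

Thus $X$ is a spectrum, and the same parity argument shows that $\delta=0$. So $X$ is saturated. By Proposition 4, its law depends neither on the subsequence nor on the $F_N$. Taking $F_N=1$ identifies it as $\mathrm{Sine}_\nu$. ∎

*Proof of Theorem 1.* We have shown that $\mathrm{Sine}_\nu$ is a saturated spectrum with the stated plateau. The lower bound in (i) follows from Proposition 5. For the upper bound, multiply (10) by $(W_\eta/\widetilde W_\eta)^\nu\le|\Delta|^\nu$ and integrate over $\eta$. This gives $\rho_k(y)\le C_k|\Delta(y)|^\nu$, and hence $\mathcal P_n(s)\le Cs^{\alpha_n+1}$.

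In (ii), $X$ is not saturated by Proposition 4. So $\delta=b-S_2>0$ by Proposition 5. If $\kappa\equiv\nu\pmod 2$, then $\delta$ is even and hence at least 2. ∎

### C. Correlation functions and the Riemann zeros

*Proof of Theorem 2.* Since $\hat\rho_2$ has compact support, $\rho_2$ is a continuous function. So $X$ is simple, and it is a spectrum.

Let $\phi\in\mathcal S_{\nu/2}$, $0\le f\in C_c^\infty(\mathbb R)$, and $h=e^{-\lambda f}-1$. For small $\lambda>0$, the exponential moment justifies the expansion
$$\mathbb E\sum_{x\in X}\phi(x)\,e^{-\lambda\sum_{y\in X\setminus x}f(y)}=\sum_{k\ge0}\frac1{k!}\int\phi\otimes h^{\otimes k}\,d\rho_{k+1}=0 .$$
The left side is analytic in $\operatorname{Re}\lambda>0$, so it vanishes for all $\lambda>0$. Laplace functionals determine finite measures, so (2) holds with $\kappa=0$. Theorem 1(ii) with $\delta=2$ now applies. For the last statement of the theorem, use $\mathcal P_1(s)\le\int_0^s\rho_2(0,x)\,dx$. ∎

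Let $\gamma_j$ be the ordinates of the nontrivial Riemann zeros, counted with multiplicity. Put $X_T=\{(\gamma_j-t)\log T/(2\pi)\}$, with $t$ uniform in $[T,2T]$, and let $\mathcal P_{n,T}$ be its spacing function. The GUE hypothesis states that $X_T$ converges in law to $\mathrm{Sine}_2$. We do not assume the Riemann hypothesis.

**Corollary 6.** *The GUE hypothesis holds if and only if both of the following hold.*

(P) *For all $k\ge2$, $\phi\in\mathcal S_1$ and $h\in C_c^\infty(\mathbb R)$, the expected sum of $\phi(x_1)h(x_2)\cdots h(x_k)$ over points of $X_T$ with distinct indices tends to zero.*

(R) *For one $n\ge1$, $\limsup_{T\to\infty}\mathcal P_{n,T}(s)=o(s^{n^2+2n-2})$ as $s\to0$.*

*Proof.* Tsang's unconditional estimate [18] gives, with an absolute constant $C$,
$$\limsup_{T\to\infty}\ \mathbb E\,\big|\#(X_T\cap[0,L])-L\big|^{2k}\le(Ck)^k\big(k+\log(2+L)\big)^k .$$
So the family $X_T$ is tight. Every limit is stationary, has almost sure density one, and has a finite exponential moment. The sums in (P) converge along the same subsequence. If (P) and (R) hold, Theorem 2 identifies every limit as $\mathrm{Sine}_2$. The converse follows from the same convergence and Theorem 1(i). ∎

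Montgomery's pair correlation conjecture [19] implies (R). Given that conjecture, the vanishing of all correlations outside the unit cube therefore determines their values inside it.

## IV. Higher Order Gap Ratios

Let $\mathcal R_n$ be the distribution function of the non-overlapping ratio $r_j^{(n)}=s^{(n)}_{j+n}/s^{(n)}_j$. The formula proposed in Ref. [3] and discussed in Ref. [1] gives $\mathcal R_n(s)\asymp s^{\alpha_n+1}$. This exponent is also enough to identify the process.

**Corollary 7.** *Theorem 1(ii) holds with $\mathcal R_n$ in place of $\mathcal P_n$. In particular, a spectrum with a plateau from time $\nu/2$ and $\mathcal R_n(s)=O(s^{\alpha_n+1})$ for one $n$ is $\mathrm{Sine}_\nu$.*

*Proof.* In (19), replace $x_k\le x_1+s$ by $x_k\le x_1+sd$, where $d$ is the distance from $x_1$ to the $n$-th point of $\eta$ on its left. The integral becomes $\mathcal R_n(s)$. Since $d>0$ depends only on $x_1$ and $\eta$, the Fatou argument is unchanged. ∎

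## V. Conclusion and Discussion

Among spectra with a plateau from time $\nu/2$, the exponent $\alpha_n$ of the higher-order surmise is the largest possible, and only $\mathrm{Sine}_\nu$ attains it. The logarithmic interaction, spectral rigidity and the ramp then follow as consequences. In this precise sense, one small-spacing exponent determines all the spacing distributions.

The results concern the exponent in (1). They do not assert that its Gaussian factor is exact. We have also not proved the plateau for spin chains or for the Riemann zeros.

Two questions remain. Our proof uses the plateau at every order, and it would be useful to know how close to $\mathrm{Sine}_\nu$ a spectrum must be when only finitely many orders are controlled. Also, Theorem 3 comes with no rate of convergence, although Eq. (12) may be a starting point for one.

## References

1. W.-J. Rao, *Higher-order level spacings in random matrix theory based on Wigner's conjecture*, arXiv:2005.08721.
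2. A. Y. Abul-Magd and M. H. Simbel, Phys. Rev. E **60**, 5371 (1999).
3. S. H. Tekur, U. T. Bhosale and M. S. Santhanam, Phys. Rev. B **98**, 104305 (2018).
4. J. C. Lagarias and B. Rodgers, *Band-limited mimicry of point processes by point processes supported on a lattice*, arXiv:1907.03391.
5. R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009).
6. B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009); Ann. Probab. **48**, 1286 (2020).
7. M. Erbar, M. Huesmann and T. Leblé, Comm. Pure Appl. Math. **74**, 615 (2021).
8. D. Dereudre, A. Hardy, T. Leblé and M. Maïda, *DLR equations and rigidity for the Sine-beta process*, arXiv:1809.03989.
9. T. Assiotis, *Uniqueness for DLR equations of Sine$_\beta$*, arXiv:2609.06832.
10. S. Chabredier and T. Leblé, *DLR variational principle for the one-dimensional log-gas and another proof of existence of Sine-beta*, arXiv:2611.19271.
11. P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617. For the extension to all $\beta>0$, see arXiv:2612.46321.
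12. T. Assiotis and J. Najnudel, *Moments of C$\beta$E field partition function, Sine$_\beta$ correlations and stochastic zeta*, arXiv:2602.08739.
13. R. B. Laughlin, Phys. Rev. Lett. **50**, 1395 (1983).
14. X.-G. Wen and Z. Wang, Phys. Rev. B **77**, 235108 (2008).
15. M. Cotlar, Rev. Mat. Cuyana **1**, 105 (1955).
16. B. Ya. Levin, *Distribution of Zeros of Entire Functions* (AMS, 1964), Chap. II.
17. R. P. Boas, *Entire Functions* (Academic Press, 1954), Sec. 6.5.
18. K.-M. Tsang, Acta Arith. **46**, 369 (1986), Theorem 4.
19. H. L. Montgomery, Proc. Sympos. Pure Math. **24**, 181 (1973).
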